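# LIMITS OF LINEARITY TESTING AND VOLATILITY ESTIMATION IN MARTINGALE NONLINEAR REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With martingale difference errors and a short-range condition on the bivariate densities of the predictors, local polynomial estimators have the same pointwise limit laws as for independent data (Lu (1999)). We show that this agreement does not extend to testing linearity or estimating the volatility. For a regression function of smoothness $s$ in dimension $p$, put
$$\gamma=\frac{2s}{2p+s-\sqrt{p^2+s^2}}.$$
For every $\eta>0$ and large $n$ we construct models, with stationary and pairwise independent predictors, in which feedback hides a regression function of squared norm at least $n^{-\gamma-\eta}$: a sample of size $n$ cannot be told from white noise. The exponent is sharp, whenever it is below the classical one, for models with uniform predictors, bounded conditional fourth moments, and Bernstein-type moment bounds for sums over the predictors. In this class, which contains the examples, the threshold for root-$n$ estimation of a constant variance is $s=(3-\sqrt3)p/4$ instead of $p/4$. The threshold for the classical rate of linearity testing is $s=5p/12$.

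*Key words and phrases:* Feedback, minimax lower bound, pairwise independence, test of linearity, variance function.

## 1. Introduction

Limit theory for local polynomial fitting in time series usually assumes that predictors and responses are jointly mixing, as in Masry (1996). Lu (1999) showed that two separate assumptions suffice: the errors are martingale differences, and the bivariate densities of the predictors satisfy a summability condition. He proposed the derivative estimates as a diagnostic for nonlinearity, and remarked that the method carries over to the volatility function. This paper asks how well these two tasks can be performed under his assumptions, by any method.

The benchmarks without feedback are well known. Let the regression function have smoothness $s$ and the variance function smoothness $t$, in dimension $p$. For $s\ge p/4$, linearity can be tested at squared separation $n^{-4s/(4s+p)}$ (Ingster (1993), Guerre and Lavergne (2002)). On a fixed grid the variance function can be estimated at the rate $n^{-t/(2t+p)}+n^{-2s/p}$ (Wang *et al.* (2008), Cai *et al.* (2009)). Independent random designs allow faster rates when $s$ is small, and a constant variance remains root-$n$ estimable for $s\ge p/4$; see Robins *et al.* (2008), Shen *et al.* (2020), Aronow and Lopatto (2026) and Dobriban *et al.* (2026). Fan and Yao (1998) treat jointly mixing data with a smooth mean.

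Lu's assumptions allow an error to influence later predictors. In linear models with many regressors, such feedback biases least squares (Mikusheva and Sølvsten (2023)) and can raise the minimax risk (Lin *et al.* (2023)). One might expect the short-range condition to make it harmless. We show that it is harmful even when the predictors are pairwise independent. The least favourable feedback acts on an unbounded number of spatial scales, and the resulting exponent is not a rational function of $s$ and $p$.

The observations $(X_0,Y_1),\dots,(X_{n-1},Y_n)$ follow the model
$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i. \tag{1.1}$$
Fix a constant $\Lambda$, larger than a suitable absolute constant. We use the following conditions.

(A) $X_i$ and $\varepsilon_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})=1$.

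(B) $E(\varepsilon_i^4\mid\mathcal F_{i-1})\le\Lambda$.

(C) $\{X_i\}$ is strictly stationary and uniform on $[0,1]^p$, and the densities $f_j$ of $(X_0,X_j)$ satisfy $\sup_{x,y}\sum_{j\ge1}|f_j(x,y)-1|\le\Lambda$.

These are special cases of Lu's conditions (A)–(C). The role of (C) in his proof is to bound the variances of sums $\sum G(X_i)$. Our upper bounds use the corresponding bound for higher moments.

(D) There is an event $\Omega_n$ of probability at least $1-\Lambda/\log n$ such that, for all $q\ge2$, all bounded $G$ and all intervals $I\subset\{0,\dots,n-1\}$,
$$\Big\|1_{\Omega_n}\sum_{i\in I}\Big\{G(X_i)-\int G\Big\}\Big\|_{L^q(P)}\le\Lambda q\,(n^{1/2}\|G\|_2+\|G\|_\infty).$$

Independent predictors satisfy (D) by Bernstein's inequality. Our examples satisfy all four conditions, so the lower bounds hold under Lu's assumptions. We do not determine the exact exponent when (D) is dropped.

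Section 2 constructs the examples. Section 3 derives the minimax exponents and gives procedures that attain them.

Throughout, $\|\cdot\|_{C^s}$ is the Hölder norm on $[0,1]^p$, and $\operatorname{dist}(m)$ is the $L^2$ distance from $m$ to the affine functions. Constants may depend on $s,t,p,\Lambda,\eta$. A quantity is *negligible* if it is uniformly $O(n^{-A})$ for every $A$. We use two inequalities for a martingale $M$ starting at zero.

- If $\sum(\Delta M_i)^2\le v$, then $\|\max|M_i|\|_{L^q(P)}\le Cqv^{1/2}$ for $q\ge2$ (Burkholder (1973)).
- If $|\Delta M_i|\le b$ and the conditional variances sum to at most $v$, then $P(\max|M_i|\ge y)\le2\exp\{-y^2/(2v+2by)\}$ (Freedman (1975)).

## 2. Hiding a regression function

### 2.1 *The lower bound*

Let $\gamma$ be as in the abstract. By *white noise* we mean the model in which all $X_i$ and $Y_i$ are independent, with $X_i$ uniform and $Y_i$ standard normal.

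**THEOREM 1.** *Let $s>0$, $p\ge1$ and $\eta>0$. For all large $n$ there are models $P_\Phi$ of the form* (1.1) *and a prior on $\Phi$ with the following properties.*

(i) *Every $P_\Phi$ satisfies* (A)–(D), *and its predictors are pairwise independent.*

(ii) *Its regression function satisfies $\|m\|_{C^s}\le1$ and $\operatorname{dist}^2(m)\ge n^{-\gamma-\eta}$. Its variance function is a constant, the same for all $\Phi$, in $[1/2,\,1-n^{-\gamma-\eta}]$.*

(iii) *The law of the $n$ observations, averaged over the prior, is within $o(1)$ of white noise in total variation.*

*Remark 1.* The sum in (C) vanishes for these models, so no stronger restriction on bivariate densities can exclude them. As usual in minimax bounds, the models depend on $n$. They do not contradict Lu's pointwise theorems.

The exponent comes from the following identities. Put $r=s/p$, and let $\alpha=p/(p+s+\sqrt{p^2+s^2})<1/2$ be the smaller root of
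$$r\alpha^2-(1+r)\alpha+\tfrac12=0.$$
If $N_l=N^{\alpha^l}$, then
$$(N_0N_1\cdots N_l)^{1/2}N_l^{1/2}N_{l+1}^{-r}=N^{1-r\alpha}\qquad(l\ge0). \tag{2.1}$$
This is clear for $l=0$, and the quadratic equation says that consecutive left-hand sides agree. Put $h_*=n^{-\gamma/(2s)}$. Then $nh_*^p=n^{r/(1+2r-r\alpha)}$, so that
$$h_*^{2s}=n^{-\gamma}=n^{-r}(nh_*^p)^{r\alpha-1}. \tag{2.2}$$

*Remark 2.* The idea of the construction is as follows. The regression function is a sum of waves with unknown phases, and a wave of level $l$ covers about $N_l$ observations. What the data reveal about level $l$ is cancelled by tilting the next predictor along a wave of level $l+1$. This tilt reveals something about level $l+1$, which is cancelled in turn. A tilt that is coherent over $N_l$ observations must stay below $N_l^{-1/2}$ to respect (C). By (2.1), all levels reach this limit together.

### 2.2 *The cascade*

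We identify $[0,1]^p$ with the torus, and measure distances on it in the maximum norm.

*Scales.* Fix $\eta\in(0,1)$, put $N=nh_*^p$, and choose $k\ge1$ with $2r\alpha^k\le\eta/4$. Choose $h_0,\dots,h_k$, with reciprocals divisible by 3, so that $N_l=nh_l^p$ satisfies
$$N_l\asymp N^{\alpha^l}\quad(l<k),\qquad N_k\asymp N^{-\alpha^k}.$$
Put $b_l=n^{-\eta}h_l^s$ and $\tau_0=b_0$. For $l<k$ define
$$\delta_l=\tau_lN_l^{1/2}\log^2n,\qquad\tau_{l+1}=\delta_lb_l/b_{l+1},$$
and put $\delta_k=\tau_k\log n$. Then $b_l\le\tau_l=o(\delta_l)$ for all $l$, and
$$b_{l+1}\tau_{l+1}=b_0^2(N_0\cdots N_l)^{1/2}(\log n)^{2l+2}.$$
By (2.1) and (2.2), $\tau_{l+1}N_l^{1/2}$ has order $n^{-\eta}(\log n)^{2l+2}$, with an extra factor at most $n^{\eta/4}$ when $l=k-1$. Hence, for large $n$,
$$\delta_l\le\tau_{l+1}\le\tau_{l+1}N_l^{1/2}\le n^{-2\eta/3}\qquad(l<k). \tag{2.3}$$

*Nodes.* A node of level $l$ is a sequence $z=(z_0,\dots,z_l)$, where $z_j$ belongs to the grid of mesh $h_j$. Its parent is obtained by deleting $z_l$. Nodes of level $k$ are *leaves*. We write $b_z=b_l$.

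Take a smooth $\psi$, positive on $(-1,1)^p$ and zero elsewhere, whose integer translates have squares summing to one. Put
$$\psi_z(x)=\psi\Big(\frac{x-z_l}{h_l}\Big),\qquad\Psi_z(x)=\prod_{j\le l}\psi\Big(\frac{x-z_j}{h_j}\Big).$$
Then $\sum\Psi_z^2=1$ on each level.

The *colour* of $z$ is the list of residues of $z_0/h_0,\dots,z_l/h_l$ modulo 3. Number the colours of level $l$ by $j=1,\dots,3^{p(l+1)}$. Give the nodes of colour $j$ a common frequency $\omega_z\in2\pi\mathbb Z$ with $\omega_z\asymp n^{j\iota}/h_l$. Here $\iota>0$ is so small that $\omega_z\le n^{\eta/(2s)}/h_l$, and also $\omega_z\le1/h_{l+1}$ when $l<k$.

The parameter $\Phi=(\phi_z)$ consists of one phase for each node. Under the prior the phases are independent and uniform. Define
$$g_z(x,\phi)=\sqrt2\cos(\omega_zx_1-\phi),\qquad m_\Phi(x)=\sum_zb_z\Psi_z(x)g_z(x,\phi_z). \tag{2.4}$$
Angle brackets denote the average over $\phi$. Thus $\langle g_z\rangle=\langle g_z^3\rangle=0$ and $\langle g_z^2\rangle=1$.

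*Marks.* Take a smooth $\chi\ge0$, supported in $[-3/4,3/4]^p$, whose integer translates sum to one. A *mark* is a sequence $\zeta=(\zeta_0,\dots,\zeta_k)$ of points of the successive grids. Its weight at $x$ is
$$\chi_\zeta(x)=\prod_l\chi\{(x-\zeta_l)/h_l\}.$$
Given $\zeta$, a node $z$ of level $l$ is *active* if $|z_j-\zeta_j|\le h_j$ for all $j\le l$. It is *selected* if, in addition, $l\ge1$ and $z_l=\zeta_l$.

Boundedly many nodes are active, and their frequencies are distinct. Every active node other than a leaf has exactly one selected child. If $\chi_\zeta(x)>0$, then every node with $\Psi_z(x)>0$ is active, and $\psi_z(x)\ge c>0$ for selected $z$.

*One step.* The state assigns to each node a real trigonometric polynomial $L_z(\phi)$ with $\langle L_z\rangle=1$. Initially $L_z\equiv1$. Given $(x,\zeta)$ with $\chi_\zeta(x)>0$, define the following quantities for active nodes, in order of increasing level.

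If $z$ is selected and has parent $y$, put
$$\kappa_z=-\frac{b_y\,d_y(\phi_y)}{b_z\psi_z(x)}. \tag{2.5}$$
Otherwise put $\kappa_z=0$. If $z$ is not a leaf, define the functions of $\phi$
$$L_z^+=L_z+\kappa_zg_z,\qquad F_z=\langle L_zg_z\rangle+\tfrac12g_z\langle L_z(g_z^2-1)\rangle.$$
If $z$ is a leaf, define
$$L_z^+(\phi)=L_z(\phi)+1-L_z(2\omega_zx_1-\phi)+\kappa_zg_z(x,\phi),\qquad F_z=0.$$
In both cases put
$$d_z=F_z/L_z^+,\qquad M_z=b_z(g_z-\kappa_z-d_z),\qquad V_z=1-b_z^2(1-\kappa_z^2+d_z^2).$$

Fix a bounded odd function $e_1$ and a bounded even function $e_2$ such that $Ee_2(W)=0$ and $EWe_1(W)=EW^2e_2(W)=1$ for $W\sim N(0,1)$. Then
$$\ell_z(w,\phi)=1+M_ze_1(w)+(M_z^2+V_z-1)e_2(w)$$
is, when positive, a density relative to $N(0,1)$ with mean $M_z$ and variance $V_z$. One observation is generated as follows.

1. Draw $(X,\zeta)$ with density proportional to
$$\chi_\zeta(x)\prod_{z\text{ active}}L_z^+(\phi_z)/L_z(\phi_z). \tag{2.6}$$
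2. For active $z$, draw independent $W_z$ from $\ell_z(\cdot,\phi_z)$. Set $Y=\sum_z\Psi_z(X)W_z$.
3. For active $z$, replace $L_z$ by $L_z^+\ell_z(W_z,\cdot)$.

We run $n$ such steps, subject to a *freezing* rule. Instruction 3 is omitted from all later steps once one of the following has happened:

- $\|L_z-1\|_\infty>\delta_l$ for some node of some level $l$;
- for some $l<k$, one value of $\zeta_l$ has occurred more than $4N_l$ times;
- one value of $\zeta_k$ has occurred more than $J_0$ times.

The constant $J_0$ is chosen so that $h_k^{-p}N_k^{J_0}\to0$.

*The recursion is well defined.* Suppress the index $z$. For both kinds of node,
$$\langle L^+\rangle=1,\qquad\langle L^+g-F\rangle=\kappa,\qquad\langle L^+g^2-2gF\rangle=1.$$
For leaves this holds because $g$ is invariant under $\phi\mapsto2\omega x_1-\phi$. It follows that
$$L^+M=b\{L^+(g-\kappa)-F\},$$
$$L^+(M^2+V-1)=b^2\big[L^+\{(g-\kappa)^2+\kappa^2-1\}-2(g-\kappa)F\big]$$
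both have average zero. An update therefore preserves $\langle L\rangle=1$, and it raises the degree by at most three.

Suppose that $\|L_z-1\|_\infty\le2\delta_l$ on every level. Going down the levels, we get $|F_z|\le C\delta_l$, $|\kappa_z|\le C\tau_l$, $L_z^+=1+o(1)$ and $\ell_z=1+O(b_l)$. So all the densities are positive. An update changes a non-leaf by $O(\tau_l)$. At a leaf it at most doubles $\|L_z-1\|_\infty$ and adds $O(\tau_k)$, and a leaf is updated boundedly often. Since $\tau_l=o(\delta_l)$, induction gives, at all times,
$$\|L_z-1\|_\infty\le2\delta_l,\qquad\|\Delta L_z\|_\infty\le C\tau_l. \tag{2.7}$$

*The conditional moments.* By (2.5), $\Psi_zb_z\kappa_z=-\Psi_yb_yd_y(\phi_y)$ when $z$ is the selected child of $y$. The terms in $\kappa$ and $d$ therefore cancel in both $\sum\Psi_zM_z(\phi_z)$ and $\sum\Psi_z^2V_z(\phi_z)$. Given the past and $(X,\zeta)$,
$$Y\text{ has mean }m_\Phi(X)\text{ and variance }\sum_{l=0}^k(1-b_l^2). \tag{2.8}$$

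### 2.3 *Proof of Theorem 1*

Write $\rho_z(\phi)=L_z(\phi)/L_z(\phi_z)$ and $\sigma=n^{-\eta/2}$. We need four lemmas. The first three are proved at the end of this subsection, and the fourth in the Appendix.

**LEMMA 1.** *Fix $\Phi$, a set $S$ of boundedly many nodes, and phases $\phi_z'$ for $z\in S$. At each step, the conditional expectation of the increment of $\prod_{z\in S}\rho_z(\phi'_z)$ is negligible.*

**LEMMA 2.** *Averaged over the prior, the law of the $n$ pairs $(X,Y/\sqrt{k+1})$ is within $o(1)$ of white noise in total variation.*

**LEMMA 3.** *Fix $\Phi$, and let $1+u_i$ be the density of the $i$th predictor given all earlier steps. For large $n$, all $q\ge2$ and all $G\in L^2$,*
$$|u_i|\le\sigma,\qquad|Eu_i|\le\sigma n^{-2},\qquad\Big\|\int Gu_i\Big\|_{L^q(P)}\le\tfrac12q\sigma n^{-1/2}\|G\|_2. \tag{2.9}$$

**LEMMA 4.** *Let $P$ be the law of $n$ points whose conditional densities, for some filtration, satisfy* (2.9) *with $q=2$. For large $n$ there are a law $P'$ and a number $\varpi\le2/\log n$ such that the points are uniform and pairwise independent under $(1-\varpi)P+\varpi P'$.*

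PROOF OF THEOREM 1. Boundedly many terms of (2.4) are nonzero at any point. Hence
$$\|m_\Phi\|_{C^s}\le C\max_zb_z\omega_z^s\le Cn^{-\eta/2}.$$
Overlapping terms have frequencies in ratio at least $cn^\iota$, and $\omega_zh_l\ge cn^\iota$. Integration by parts in $x_1$ gives $\int m_\Phi^2\sim\sum b_l^2\sim b_0^2$. It also shows that the inner products of $m_\Phi$ with $1,x_1,\dots,x_p$ are $o(b_0)$. Thus
$$\operatorname{dist}^2(m_\Phi)\sim\sum_l b_l^2\asymp n^{-\gamma-2\eta}.$$

Divide the responses by $\sqrt{k+1}$. By (2.8) they follow (1.1) with
$$m=m_\Phi/\sqrt{k+1},\qquad\nu=1-\sum_l b_l^2/(k+1).$$
The joint density of the active $W_z$ relative to the standard normal law is $1+o(1)$, so the errors have conditional fourth moments at most 4.

To obtain stationarity, carry out the whole construction with $n_+=\lceil n\log n\rceil$ in place of $n$. Form a block of $n_+$ observations by running the cascade with probability $1-\varpi$. With probability $\varpi$, draw the predictors from the law $P'$ of Lemma 4, and use the same $m$ and $\nu$ with independent normal errors. Concatenate independent blocks, all with the same $\Phi$, and start observing at a uniformly chosen position of the first block.

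The predictors are now strictly stationary, uniform and pairwise independent. Let $\mathcal F_i$ contain the starting position, the types of the blocks, and everything drawn up to and including $X_i$ and its mark. Then (A)–(C) hold.

Let $\Omega_n$ be the event that all $n$ observations lie in one cascade block. Its probability is at least $1-3/\log n$, so Lemma 2 gives (iii). On $\Omega_n$, the sum in (D) is $\sum\int Gu_i$ plus a martingale. The martingale has increments at most $2\|G\|_\infty$ and total conditional variance at most $2n\|G\|_2^2$. Lemma 3 and Freedman's inequality give (D) with an absolute constant. Replacing $\eta$ by $\eta/3$ gives (ii). □

PROOF OF LEMMA 1. There is nothing to prove after freezing. Put $\phi'_z=\phi_z$ for $z\notin S$, and write $L_z^+(\phi_z')/L_z(\phi_z')=1+v_z$. The $\kappa_z$ are still computed from the true phases. Define
$$I(\Phi')=\sum_\zeta\int\chi_\zeta(x)\prod_{z\text{ active}}(1+v_z)\,dx.$$
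Integrating out the $W_z$ shows that one step multiplies $\prod_S\rho_z(\phi_z')$ by a factor with conditional mean $I(\Phi')/I(\Phi)$. The product is bounded, so it suffices to show that $I(\Phi')-1$ is negligible for every $\Phi'$.

Order the active nodes by frequency and expand:
$$\prod_z(1+v_z)-1=\sum_zv_z\prod_{y:\,\omega_y<\omega_z}(1+v_y).$$
If $z$ has level $l$, its term does not involve $\zeta_{l+1},\dots,\zeta_k$, and the weights of these coordinates sum to one. Fix $z$ and $\zeta_0,\dots,\zeta_l$. The remaining integrand is a sum of boundedly many functions $a(x)e^{\mathrm ij\omega_zx_1}$ with integers $j\ne0$, where $a$ is smooth on the torus and
$$|\partial_1^{\,d}a|\le C_d(\omega_zn^{-\iota})^d\qquad(d\ge0). \tag{2.10}$$

To check (2.10), note that the cutoffs vary on scales at least $h_l$. Each $F_y$ is a trigonometric polynomial of degree at most three in $\omega_yx_1$, with coefficients $O(\delta_{l'})$ on level $l'$. The leaf polynomials have bounded degree, and all denominators are bounded away from zero. So (2.10) follows from (2.5) by induction on the level.

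Repeated integration by parts makes each integral negligible, and there are only polynomially many of them. □

PROOF OF LEMMA 2. We first show that freezing has probability $o(1)$, uniformly in $\Phi$. At each step a given value of $\zeta_l$ has conditional probability at most $2h_l^p$. Binomial tail bounds and the choice of $J_0$ dispose of the two counting rules. A leaf never exceeds its threshold, since its deviation is $O(\tau_k)$.

Let $z$ have level $l<k$. By Lemma 1 and (2.7), $\rho_z(\phi)-1$ differs negligibly from a martingale whose squared increments sum to at most $C\tau_l^2N_l$. Burkholder's inequality with $q=\log n$ shows that it stays within $\delta_l/6$ of zero, except with negligible probability. The degree of $\rho_z$ is at most $3n$, so a grid of $O(n)$ phases gives $\|\rho_z-1\|_\infty\le\delta_l/3$. Since $L_z=\rho_z/\langle\rho_z\rangle$, this implies $\|L_z-1\|_\infty\le\delta_l$. A union bound over the nodes proves the claim.

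Let $Q$ be the law of the record of all $(X,\zeta,(W_z))$ when the steps are independent, $(X,\zeta)$ has density $\chi_\zeta(x)$, and the $W_z$ are independent standard normal. Under $Q$ the pairs $(X,Y/\sqrt{k+1})$ are white noise.

If freezing does not occur, the likelihood ratio with respect to $Q$ telescopes. The normalizing constants $I(\Phi)$ are negligibly far from one, so the ratio equals
$$(1+o(1))\prod_zL_z(\phi_z),$$
where $L_z$ is the final state.

Let $H_z$ indicate that the counting rules are respected and that $z$ and its ancestors, updated without regard to other nodes, stay within their thresholds. Absence of freezing means $\prod H_z=1$. For a fixed record, both $H_z$ and the function $H_zL_z(\cdot)\ge0$ depend only on the phases of the strict ancestors of $z$. Integrating from the leaves upward and using $\langle L_z\rangle=1$, we obtain
$$\int\prod_zH_zL_z(\phi_z)\,d\Phi\le1,$$
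where $d\Phi$ is the prior. The averaged law thus has a component of mass $1-o(1)$ whose density relative to $Q$ is at most $1+o(1)$. This proves the lemma. □

PROOF OF LEMMA 3. Let $1+\tilde u_i(x)$ be the sum of (2.6) over $\zeta$. By the proof of Lemma 1, $u_i-\tilde u_i$ is negligible. The bound $|u_i|\le\sigma$ follows from (2.3) and (2.7).

Expand the product in (2.6), starting from the leaves. Whenever the term $\kappa_zg_z$ is chosen, its denominator cancels the factor $L_y^+(\phi_y)$ of the parent. The product therefore equals
$$\sum_{\mathcal M}\ \prod_{(y,z)\in\mathcal M}\Big\{-\frac{b_y}{b_z\psi_z}\,\frac{F_y(\phi_y)}{L_y(\phi_y)}\,\frac{g_z(x,\phi_z)}{L_z(\phi_z)}\Big\}\ {\prod_z}'\Big\{1+\frac{1-L_z(2\omega_zx_1-\phi_z)}{L_z(\phi_z)}\Big\}. \tag{2.11}$$
Here $\mathcal M$ runs over sets of disjoint pairs, each consisting of an active node and its selected child. The primed product runs over the active leaves not covered by $\mathcal M$.

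Each of $F_y(\phi_y)/L_y(\phi_y)$, $1/L_z(\phi_z)=\langle\rho_z\rangle$, and the leaf factor is the integral of the corresponding $\rho$ against a deterministic signed measure of bounded variation. No node occurs twice in a term, and the coefficients are polynomially bounded. By Lemma 1, $\tilde u_i(x)$ differs negligibly from a martingale in $i$. It starts at zero, so $Eu_i$ is negligible.

Now consider an update with mark $\zeta$. It changes the nodes of level $l$ by $O(\tau_l)$, and these nodes affect only points within $3h_l$ of $\zeta_l$. All the braces in (2.11) are bounded. With the convention $b_{k+1}=b_k$, it follows that
$$|\Delta\tilde u_i(x)|\le C\sum_{l=0}^k\frac{\tau_lb_l}{b_{l+1}}\,1\{|x-\zeta_l|\le3h_l\}.$$
Apply the Cauchy–Schwarz inequality, and then the counting rules and (2.3). This gives
$$\sum_i\Big(\int G\,\Delta\tilde u_i\Big)^2\le C\|G\|_2^2\Big\{\sum_{l<k}\tau_{l+1}^2h_l^p+\tau_k^2h_k^p\Big\}\le Cn^{-1-4\eta/3}\|G\|_2^2.$$
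Burkholder's inequality yields the last bound in (2.9). □

## 3. Volatility estimation and linearity testing

### 3.1 *Minimax rates*

Let $\mathcal P_n$ be the class of models (1.1) that satisfy (A)–(D) with $\|m\|_{C^s}\le\Lambda$ and $\|\nu\|_{C^t}\le\Lambda$, where $s>0$ and $0<t\le\infty$. The case $t=\infty$ means that $\nu$ is a constant at most $\Lambda$, and $t/(2t+p)$ is then read as $1/2$.

**THEOREM 2.** *Fix $x\in[0,1]^p$ and $\eta>0$.*

(i) *There is an estimator with $\hat\nu-\nu(x)=O_p(n^{-t/(2t+p)}+n^{-\gamma+\eta})$, uniformly over $\mathcal P_n$.*

(ii) *There is $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup_{\mathcal P_n}P\{|\hat\nu-\nu(x)|\ge c\,(n^{-t/(2t+p)}+n^{-\gamma-\eta})\}\ge1/4.$$

**THEOREM 3.** *Within $\mathcal P_n$, consider testing $\operatorname{dist}(m)=0$ against $\operatorname{dist}^2(m)\ge\varrho_n$. Let $\eta>0$ and $c_n\to\infty$.*

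(i) *If $\varrho_n=c_nn^{-4s/(4s+p)}+n^{-\gamma+\eta}$, there are tests whose two maximal error probabilities tend to zero.*

(ii) *If $\varrho_n=c_n^{-1}n^{-4s/(4s+p)}+n^{-\gamma-\eta}$, the two maximal error probabilities of any test sum to at least $1-o(1)$.*

*Remark 3.* We have $\gamma>1/2$ exactly when $\sqrt{p^2+s^2}+3s>2p$. So a constant variance is root-$n$ estimable over $\mathcal P_n$ if $s>(3-\sqrt3)p/4$, and is not if $s<(3-\sqrt3)p/4$. Similarly, $\gamma>4s/(4s+p)$ exactly when $\sqrt{p^2+s^2}+s>3p/2$. So the classical testing rate is attained if $s>5p/12$, and is not if $s<5p/12$. At the two boundary values we determine only the exponent.

*Remark 4.* For a Lipschitz function of three variables, the testing exponent falls from $4/7$ to $2/(7-\sqrt{10})\approx0.521$. For $s=2$ and $p=7$, the exponent for a constant variance falls from $1/2$ to $4/(16-\sqrt{53})\approx0.459$.

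### 3.2 *Predictable weights*

Our procedures use products of coefficient estimates from the two halves of the sample. Feedback can correlate the noise in the first half with the integration error in the second. We therefore need an accurate integration rule whose weights are predictable. We combine exactness on local polynomials, as in Bakhvalov (1959), with later weights that correct the imbalance left by earlier ones, as in Deshpande *et al.* (2018).

The scales are now chosen afresh. Fix a small $\eta>0$ and a dyadic $h$ with $n^\eta\le N=nh^p\le n$. Fix $k\ge3$ with $(k/2-1)\eta>r+3$. Take dyadic $h=h_0\ge h_1\ge\dots\ge h_k$ with
$$N_l=nh_l^p\asymp\max(N^{\alpha^l},n^\eta).$$
Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree at most $J$ on the dyadic cubes of side $h_l$. Here $J\ge2\lceil s\rceil$, and $J\ge t$ if $t$ is finite.

Split each half of the sample into $k$ consecutive blocks of length $n'=\lfloor n/(2k)\rfloor$, discarding any remainder. Within one half, let $\mathbb P_0,\dots,\mathbb P_{k-1}$ be the empirical measures of the predictors in these blocks. Put $w_0=1$, and define functionals $\mathcal E_l$ and piecewise polynomials $w_{l+1}$ by
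$$\mathcal E_l(G)=\mathbb P_l(w_lG)-\int w_lG,\qquad\int w_{l+1}G=-\mathcal E_l(\Pi_{l+1}G)\quad\text{for all }G.$$
An observation in block $l$ receives the weight $a_i=w_l(X_{i-1})/n'$, which is $\mathcal F_{i-1}$-measurable. For $e=1,2$, write $\mu_e(G)=\sum a_iG(X_{i-1})$, the sum running over half $e$. Telescoping gives
$$\mu_e(G)-\int G=\sum_{l<k}\mathcal E_l(G-\Pi_{l+1}G)-\int w_kG. \tag{3.1}$$

Put
$$\Delta=n^{(1+r)\eta}\,n^{-r}N^{r\alpha-1/2}.$$
We take $\eta$ so small that $(1+r)\eta\le r/2$, which ensures $\Delta\le N^{-1/2}$.

**LEMMA 5.** *With probability tending to one uniformly over $\mathcal P_n$, the following hold for $e=1,2$ and all dyadic cubes $B$ of side $h$.*

(i) *All $|a_i|\le1/n'$, and $B$ contains at most $2N$ of the predictors used.*

(ii) *$|\mu_e(U1_B)-\int_BU|\le n^{-r-3}h^p\sup_B|U|$ for polynomials $U$ of degree at most $J$.*

(iii) *$|\mu_e(mU1_B)-\int_BmU|\le C\Delta h^p\sup_B|U|$ for polynomials $U$ of degree at most $\lceil s\rceil$.*

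PROOF. Consider any deterministic list of polynomially many functions $G$, each supported in a cube of some side $h_l$. By (D) and Markov's inequality with a large fixed $q$, with probability tending to one,
$$\Big|\mathbb P_jG-\int G\Big|\le n^{\eta/k}h_l^pN_l^{-1/2}\|G\|_\infty \tag{3.2}$$
for every block and every $G$ in the list.

Include the rescaled monomials of degree at most $2J$ on all cubes of all levels. On each cube of side $h_{l+1}$, $w_l$ is a combination of rescaled monomials with coefficients $O(\|w_l\|_\infty)$. Thus (3.2) gives $\|w_{l+1}\|_\infty\le Cn^{\eta/k}N_{l+1}^{-1/2}\|w_l\|_\infty$, and so
$$\|w_l\|_\infty\le Cn^{l\eta/k}(N_1\cdots N_l)^{-1/2}.$$
For large $n$ this implies $\|w_l\|_\infty\le1$ and $\|w_k\|_\infty\le n^{-r-3}$. Together with (3.1) and (3.2), it proves (i) and (ii).

For (iii), let $G=mU1_B$, where $U$ is a rescaled monomial. Taylor's theorem gives $\|G-\Pi_{l+1}G\|_\infty\le Ch_{l+1}^s$. Add to the list the products of $G-\Pi_{l+1}G$ with the rescaled monomials on cubes of side $h_l$. Then
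$$|\mathcal E_l(G-\Pi_{l+1}G)|\le Ch^pn^\eta(N_1\cdots N_l)^{-1/2}N_l^{-1/2}(N_{l+1}/n)^r.$$
By (2.1) this is at most $C\Delta h^p$, since the lower cutoff $n^\eta$ on the $N_l$ costs at most a factor $n^{r\eta}$. Now use (3.1). □

Let $\mathbf b(x)$ be an $L^2$-orthonormal basis, chosen cube by cube, of the piecewise polynomials of degree at most $\lceil s\rceil$ on the cubes $B$. Put $\theta=\int m\mathbf b$, and let $\hat\theta_e=\sum a_iY_i\mathbf b(X_{i-1})$, summed over half $e$. Then
$$\hat\theta_e=\theta+R_e+Z_e,\qquad Z_e=\sum a_i\mathbf b(X_{i-1})\nu^{1/2}(X_{i-1})\varepsilon_i.$$
On the event of Lemma 5, the coordinates of $R_e$ belonging to $B$ satisfy
$$|R_{e,B}|\le Ch^{p/2}\Delta,\qquad\text{and hence}\qquad|R_e|\le C\Delta. \tag{3.3}$$

In the analysis we may set $a_i=0$ whenever $|a_i|>1/n'$ or the current cube has already been used $2N$ times. This preserves predictability and changes nothing on that event. By (A), every vector $y$ known at the start of half $e$ then satisfies
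$$E\{(y^TZ_e)^2\mid y\}\le C|y|^2/n. \tag{3.4}$$
In particular $E|Z_{e,B}|^2\le Ch^p/N$, and $|Z_e|=O_p(N^{-1/2})$.

### 3.3 *Proofs of Theorems 2 and 3*

It suffices to treat small $\eta$. All bounds below are uniform over $\mathcal P_n$.

PROOF OF THEOREM 2. (i) For finite $t$, take a dyadic $H\asymp n^{-1/(2t+p)}$. Choose a kernel $K$ on $[0,1]^p$ that is constant on dyadic cubes of side $H$, supported within $CH$ of $x$, and bounded by $CH^{-p}$. We require $\int KU=U(x)$ for polynomials $U$ of degree at most $t$. A product kernel with these properties exists, because a univariate polynomial of degree less than $j$ is determined by its integrals over $j$ adjacent intervals. For $t=\infty$, take $K\equiv1$ and $H=1$, and omit the terms $H^t$ below.

Take a dyadic $h\le H$ with $h\asymp\min(H,h_*)$. Let $A$ be the diagonal matrix that multiplies the coordinates of $B$ by the value of $K$ on $B$. Define
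$$\hat\nu=\frac12\sum_ia_iK(X_{i-1})Y_i^2-\hat\theta_1^TA\hat\theta_2,$$
where the sum runs over both halves.

Subtract from every response the piecewise Taylor polynomial $y^T\mathbf b(X_{i-1})$ of $m$, for which $|y|=O(1)$. If both matrices $\mu_e(\mathbf b\mathbf b^T)$ were the identity, this would leave $\hat\nu$ unchanged. By Lemma 5(ii) they are within $O(n^{-3})$ of the identity, and $\|A\|\le Cn$. So the change is $O_p(n^{-2})$. We may therefore assume $|m|\le Ch^s$, and (3.3) remains valid.

By Lemma 5(i), $\mu_e$ has total variation $O(h^p)$ on each $B$. With Lemma 5(ii) this gives
$$\mu_e\{K(m^2+\nu)\}=\nu(x)+O(H^t+h^{2s}+n^{-3}).$$
The rest of the first term of $\hat\nu$ is a martingale sum. By (B) its variance is at most $C\|K\|_2^2/n\le C/(nH^p)$.

The second term of $\hat\nu$ is
$$(\theta+R_1)^TA(\theta+R_2)+Z_1^TAR_2+Z_1^TA\theta+\hat\theta_1^TAZ_2.$$
Sum cube by cube, using (3.3) and $\|K\|_1\le C$. The first part is $O(h^{2s}+\Delta^2)$ and the second is $O_p(\Delta N^{-1/2})$. By (3.4), the last two are $O_p(\|K\|_2n^{-1/2})$. Hence
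$$\hat\nu-\nu(x)=O_p\{H^t+(nH^p)^{-1/2}+h^{2s}+\Delta N^{-1/2}\}.$$
If $h\asymp h_*$, then $\Delta N^{-1/2}\asymp n^{-\gamma+(1+r)\eta}$ by (2.2). If $h\asymp H$, this term is $O\{(nH^p)^{-1/2}\}$. In both cases $h^{2s}\le Cn^{-\gamma}$. Rescaling $\eta$ proves (i).

(ii) The term $n^{-\gamma-\eta}$ follows from Theorem 1, because white noise belongs to $\mathcal P_n$ and has $\nu=1$. For the other term, take independent Gaussian data with $m=0$. Compare $\nu=1$ with $\nu=1+cH^t\psi\{(\cdot-x)/H\}$, or with $\nu=1+cn^{-1/2}$ when $t=\infty$. The Kullback–Leibler divergence is $O(c^2)$, so the total variation distance is below $1/2$ for small $c$. □

PROOF OF THEOREM 3. (i) Take $h\asymp\max(h_*,n^{-2/(4s+p)})$. Let $A$ be the orthogonal projection, in coefficient space, onto the complement of the affine functions. Then $A\theta=0$ under the null hypothesis, and always $|A\theta|\ge\operatorname{dist}(m)-Ch^s$. Put $T=\hat\theta_1^TA\hat\theta_2$, so that
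$$T-|A\theta|^2=\theta^TA(R_1+R_2+Z_1)+(R_1+Z_1)^TAR_2+\hat\theta_1^TAZ_2.$$
By (3.3), (3.4) and $\Delta\le N^{-1/2}$,
$$T=|A\theta|^2+O_p(|A\theta|v_n^{1/2}+v_n),\qquad v_n=h^{2s}+\Delta N^{-1/2}+(nN)^{-1/2}.$$
The last two terms of $v_n$ decrease in $h$, since $r\alpha<1$. Thus
$$v_n\le C(n^{-4s/(4s+p)}+n^{-\gamma+(1+r)\eta}).$$
After rescaling $\eta$ we have $v_n=o(\varrho_n)$. Reject when $T>\varrho_n/2$.

(ii) If $s<5p/12$ and $\eta$ is small, the second term of $\varrho_n$ dominates. Theorem 1, applied with $\eta/2$, gives the result.

If $s\ge5p/12$, then $\varrho_n=o(n^{-4s/(4s+p)})$, and Ingster's argument for independent Gaussian data applies. Take $h\asymp n^{-2/(4s+p)}$. On each cube of side $h$ place a smooth bump orthogonal to the affine functions, with an independent random sign and height $a=C\varrho_n^{1/2}=o(h^s)$. For independent copies $m,m'$, the second moment of the mixture likelihood ratio is
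$$E\Big(\int e^{mm'}\Big)^n\le\exp(Cna^4+Cn^2h^pa^4)\to1.$$
So the mixture is within $o(1)$ of white noise in total variation. □

## Appendix: Exact pairwise independence

PROOF OF LEMMA 4. First mix $P$, with weight $1/n$, with the law of independent points having densities $1-(n-1)Eu_i$. Include the mixing indicator in the filtration. The bounds (2.9) persist for $q=2$, and now $Eu_i=0$, so the marginals are uniform.

Let $\mathcal H=L^2(\{1,\dots,n\}\times[0,1]^p)$, with norm $|\cdot|$. By a *kernel* we mean a family $\Gamma_{ji}(x,y)$, $i<j$, whose integrals in $x$ and in $y$ vanish. Let $\|\Gamma\|_*$ be the largest of three quantities:

- the supremum of $|\Gamma|$;
- the supremum over $(j,x)$ of the $\mathcal H$-norm of the row $(i,y)\mapsto\Gamma_{ji}(x,y)$;
- the operator norm on $\mathcal H$.

The kernel of a law with uniform marginals is defined by writing the density of $(X_j,X_i)$ as $1+\Gamma_{ji}$.

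*Step 1: the given law has a small kernel.* Here $\Gamma_{ji}(x,y)=E\{u_j(x)\mid X_i=y\}$, so $|\Gamma|\le\sigma$. For $G\in\mathcal H$, (2.9) bounds the $L^2(P)$ norm of $\sum\int G_iu_i$ by $\sigma|G|$. Adding the martingale part, $\sum\{G_i(X_i)-\int G_i\}$ has $L^2(P)$ norm at most $3|G|$.

By the Cauchy–Schwarz inequality, each row has norm at most $3\sigma$. The same bound holds for the operator norm of any rectangle of indices in which every $i$ precedes every $j$. Dyadic splitting divides $\{i<j\}$ into $\lceil\log_2n\rceil$ families of such rectangles, with disjoint rows and columns within each family. Hence $\|\Gamma\|_*\le C\sigma\log n$.

*Step 2: every small kernel can be realized approximately.* Let $B$ be a kernel with $0<\beta=\|B\|_*\le\sigma^{1/2}$. We generate new points with conditional densities $1+u_j$, defined recursively. Put
$$S_j(x)=\sum_{i<j}\Big\{B_{ji}(x,X_i)-\int B_{ji}(x,y)u_i(y)\,dy\Big\}.$$
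This is a sum of martingale differences. Let $\tilde S_j(x)$ be the same sum, stopped when its absolute value first exceeds $1/4$, and set $u_j=\tilde S_j-\int\tilde S_j$. Then $|u_j|\le1$, $\int u_j=0$ and $Eu_j=0$. We obtain a law with uniform marginals, whose kernel we call $\Gamma^B$.

The increments of $S_j(x)$ are at most $2\beta$, and their conditional variances sum to at most $2\beta^2$. By Freedman's inequality, stopping has probability at most $2e^{-c/\beta}$. This remains true when one point $X_i$ is set equal to a given $y$, because only one increment loses the martingale property. Also $\int S_j=0$.

Let $\Sigma$ be the covariance kernel of $S$. Its supremum is at most $2\beta^2$. For $G\in\mathcal H$, the variance of $\sum\int G_jS_j$ is at most $2|B^TG|^2$, so the operator norm of $\Sigma$ is at most $2\beta^2$. By the Cauchy–Schwarz inequality, so are its row norms.

The density of $(X_j,X_i)$ at $(x,y)$ is
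$$E\big[\{1+u_i(y)\}\{1+E(u_j(x)\mid X_1,\dots,X_{i-1},X_i=y)\}\big].$$
Replacing $u$ by $S$ and expanding gives, uniformly,
$$\Gamma^B_{ji}(x,y)=B_{ji}(x,y)+\Sigma_{ji}(x,y)-\int B_{ji}(x,y')\Sigma_{ii}(y',y)\,dy'+O(n^2e^{-c/\beta}).$$
Restricting $\Sigma$ to $i<j$ increases its operator norm by a factor at most $\lceil\log_2n\rceil$, by the same dyadic splitting. Restricting it to $i=j$ does not increase the norm. Since $n\le\beta^{-4/\eta}$, the remainder has $\|\cdot\|_*$ norm $O(\beta^2)$. Thus, for large $n$ and uniformly in $B$,
$$\|\Gamma^B-B\|_*\le C\beta^2\log n\le\beta/4.$$
For $B=0$ we use independent uniform points.

*Step 3: exact realization.* Put $B=-(\log n-1)\Gamma$, and define $B^{(1)}=2B$ and $B^{(a+1)}=2(B^{(a)}-\Gamma^{B^{(a)}})$. Step 1 gives $\|B^{(1)}\|_*\le\sigma^{1/2}$, and by Step 2 the norms at least halve at each stage. Mix the corresponding laws with weights $2^{-a}$, $a\ge1$. By telescoping, this mixture has kernel exactly $B$.

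Finally, give this law weight $1/\log n$ and the law of Step 1 weight $1-1/\log n$. The resulting kernel is zero, and the original law $P$ has weight at least $1-2/\log n$. □
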